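\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\textup{conv}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}
\title{A short proof of Zhu's theorem on the number of distinct values among three terms of an infinite exchangeable sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent Let $K_3$ count the distinct values among $X_1,X_2,X_3$, where $(X_1,X_2,\ldots)$ is an infinite exchangeable sequence of real random variables. Zhu showed that the possible laws of $K_3$ are the convex combinations of those obtained by i.i.d.\ sampling from a finite uniform distribution or a non-atomic one, and that each of these laws is extreme. We give a direct proof. Its main step is to write $1/\PP(X_1=X_2)$, for an i.i.d.\ sequence, as a sum over the atoms and to apply the subadditive function $\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part of $s$. There is no optimization over distributions, no merging of atoms, and no reduction to finite support.
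\end{abstract}

\section{Introduction}

Let $(X_1,X_2,\ldots)$ be an infinite sequence of real random variables which is \textit{exchangeable}, so that permuting finitely many terms leaves its law unchanged, and put
\begin{equation}
K_n:=\#\{X_1,\ldots,X_n\}.
\end{equation}
This is the number of occupied boxes in an occupancy scheme, or the number of blocks of an exchangeable random partition; see \cite{GHP,Pitman} for background. Zhu \cite{Zhu}, following a suggestion of Pitman, studied the question:
\begin{quote}
Which probability distributions on $\{1,\ldots,n\}$ occur as the law of $K_n$?
\end{quote}
For $n\leq 2$ all of them do. The first restrictions appear at $n=3$, for instance Pitman's bound $\PP(K_3=2)\leq 3/4$ \cite[Proposition 1]{Zhu}.

To state the full answer for $n=3$, write $\bv_m$ for the law of $K_3$ when the $X_i$ are i.i.d.\ and uniform on $m$ points. Write $\bv_\infty$ for the point mass at $3$, which is the law of $K_3$ when the $X_i$ are i.i.d.\ and non-atomic. Let
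\begin{equation}
V_3:=\{\bv_1,\bv_2,\ldots\}\cup\{\bv_\infty\},
\end{equation}
and let $\conv(V_3)$ be the set of finite convex combinations of these laws.

\begin{theorem}[Zhu {\cite[Theorem 3]{Zhu}}] \label{main}
\leavevmode
\begin{enumerate}
\item[(i)] The extreme points of $\conv(V_3)$ are exactly the elements of $V_3$.
\item[(ii)] A distribution on $\{1,2,3\}$ is the law of $K_3$ for some infinite exchangeable sequence if and only if it belongs to $\conv(V_3)$.
\end{enumerate}
\end{theorem}

The difficulty lies in the ``only if'' half of (ii). Zhu attaches a linear functional to each edge $[\bv_N,\bv_{N+1}]$ and locates its minimizers in three stages, using a case analysis of the effect of merging or averaging two atoms. For i.i.d.\ sampling from finitely many points, the statement is older in other language. It is equivalent to the test of Choi, Lam and Reznick \cite{CLR} for nonnegativity of even symmetric sextics, and it is a case of Bollob\'as's theorem \cite{Bollobas} on clique densities; Acevedo, Blekherman, Debus and Riener \cite{ABDR} discuss both results. The shortest earlier argument we know is Bollob\'as's symmetrization, as presented in \cite[Chapter 5]{Zhao}. To reach Theorem \ref{main} that way, one passes to linear functionals, obtains a minimizer on a finite simplex by compactness, chooses it with smallest support, and perturbs two coordinates to show that it is uniform. General distributions are then approximated by finitely supported ones.

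The proof given here replaces all of these steps by the single estimate \eqref{chain}, applied to the given distribution, which may have infinitely many atoms and a continuous part. We share with \cite{Zhu} the use of de Finetti's theorem and the description of $\conv(V_3)$ by its edges, and our coordinates are the power sums used in \cite{CLR}. The function $\{s\}(1-\{s\})$ is familiar as the least variance of an integer-valued random variable with mean $s$, and the same kind of integrality correction underlies the Dawson--Sankoff inequality \cite{DS}. We have not seen it applied to the present problem.

Section \ref{prelims} sets up the coordinates and Section \ref{laws} proves Theorem \ref{main}. Section \ref{complements}, which the proof does not need, treats equality and sharpness. Nothing is claimed about $K_n$ for $n\geq 4$.

\section{Preliminaries} \label{prelims}

For an exchangeable sequence, put
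\begin{equation}
x:=\PP(X_1=X_2),\qquad y:=\PP(X_1=X_2=X_3).
\end{equation}
The event $\{K_3=2\}$ is a disjoint union of three events of probability $x-y$, so
\begin{equation} \label{law}
\big(\PP(K_3=1),\PP(K_3=2),\PP(K_3=3)\big)=\big(y,\ 3(x-y),\ 1-3x+2y\big).
\end{equation}
The right side is an injective affine function of $(x,y)$. We may therefore identify the law of $K_3$ with the point $(x,y)$, without affecting convex hulls or extreme points.

For an i.i.d.\ sequence, let $p_1,p_2,\ldots$ be the masses of the atoms of $X_1$, and let $p_*:=1-\sum_i p_i$ be the mass of its continuous part. Then
\begin{equation} \label{powers}
x=\sum_i p_i^2,\qquad y=\sum_i p_i^3.
\end{equation}
In particular $\bv_m=(1/m,1/m^2)$ and $\bv_\infty=(0,0)$, so $V_3$ lies on the parabola $y=x^2$.

We use de Finetti's theorem in the following form \cite[Theorem 1.1]{Kallenberg}: for every infinite exchangeable sequence of real random variables there is a random probability measure $\mu$ on $\R$ such that, given $\mu$, the terms are i.i.d.\ with law $\mu$. Hence
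\begin{equation} \label{mixture}
x=\E x_\mu,\qquad y=\E y_\mu,
\end{equation}
where $x_\mu$ and $y_\mu$ are the sums \eqref{powers} formed from the atoms of $\mu$.

\medskip
\noindent\textbf{Notations and conventions.} We set $1/\infty:=0$. For real $s$, let $\{s\}:=s-\lfloor s\rfloor$ and
\begin{equation}
\psi(s):=\{s\}(1-\{s\}).
\end{equation}
Thus $\psi(s)=(s-N)(N+1-s)$ on $[N,N+1]$ for each integer $N$. The function $\psi$ is continuous, has period $1$, takes values in $[0,\frac14]$, and satisfies $\psi(s)\leq s$ for $s\geq 0$.

\section{Laws of $K_3$} \label{laws}

Let $\ell:[0,1]\to\R$ be the function whose graph joins consecutive points of $V_3$ by line segments. That is, $\ell(0)=0$, and for $N\geq 1$ and $\frac1{N+1}\leq x\leq\frac1N$,
\begin{equation} \label{ell}
\ell(x)=x^2+\Big(\frac1N-x\Big)\Big(x-\frac1{N+1}\Big)=x^2+\frac{x^2}{N(N+1)}\,\psi\Big(\frac1x\Big).
\end{equation}
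Since $\ell$ interpolates $x^2$ linearly, it is continuous and convex. Moreover,
\begin{equation} \label{hull}
\conv(V_3)=\{(x,y):0\leq x\leq 1,\ \ell(x)\leq y\leq x\}.
\end{equation}
Indeed, the set on the right is convex and contains $V_3$. Each of its points lies between $(x,\ell(x))$ and $(x,x)$, and each of these two is on a segment with endpoints in $V_3$.

The task is thus to show that $y\geq\ell(x)$. The following bound has the same form as \eqref{ell}.

\begin{lemma} \label{key}
For every i.i.d.\ sequence with $x>0$,
\begin{equation} \label{keybound}
y\geq x^2+\frac{x^3}{2}\,\psi\Big(\frac1x\Big).
\end{equation}
\end{lemma}

The idea is that $y-x^2$ is the variance of the mass of the point at which $X_1$ falls. If this variance is small, then the atoms that matter have mass close to $x$, and $1/x$ is close to their number, which is an integer. Two facts about $\psi$ turn this into a proof.

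\begin{lemma} \label{psi}
\leavevmode
\begin{enumerate}
\item[(a)] $\psi\big(\sum_i s_i\big)\leq\sum_i\psi(s_i)$ for every finite or convergent real series $\sum_i s_i$.
\item[(b)] $\psi\big(t(2-t)\big)\leq 2t(1-t)^2$ for every $t\geq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity and periodicity it suffices to treat two terms $r,s\in[0,1]$. Then $\psi(r)+\psi(s)-\psi(r+s)$ equals $2rs$ if $r+s\leq 1$, and $2(1-r)(1-s)$ otherwise.

(b) If $t\leq 2$, then $t(2-t)=1-(1-t)^2$ lies in $[0,1]$, so the left side equals $(2-t)\,t(1-t)^2$. If $t>2$, the right side exceeds $4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Put $t_i:=p_i/x$ and $t_*:=p_*/x$. By \eqref{powers},
\[
t_*+\sum_i t_i=\frac1x,\qquad \sum_i t_i^2=\frac1x,\qquad \sum_i t_i^3=\frac{y}{x^3}.
\]
These identities give the two equalities below, and Lemma \ref{psi} together with $\psi(2t_*)\leq 2t_*$ gives the inequality:
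\begin{equation} \label{chain}
\psi\Big(\frac1x\Big)=\psi\Big(2t_*+\sum_i t_i(2-t_i)\Big)\leq 2t_*+2\sum_i t_i(1-t_i)^2=\frac{2(y-x^2)}{x^3}.
\end{equation}
This is \eqref{keybound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) An extreme point of $\conv(V_3)$ must belong to the generating set $V_3$. Conversely, fix $m\in\{1,2,\ldots,\infty\}$ and put $c=1/m$. On $V_3$ the affine function $y-2cx+c^2$ equals $(x-c)^2$, which is zero at $\bv_m$ and positive at the other points. So $\bv_m$ is its unique minimizer on $\conv(V_3)$, and is therefore extreme.

(ii) To realize a convex combination $\sum_m\lambda_m\bv_m$, choose $m$ with probability $\lambda_m$ and then sample i.i.d.\ uniformly from $\{1,\ldots,m\}$, or from $[0,1]$ if $m=\infty$. The resulting sequence is exchangeable.

For the converse, $y\leq x$ always holds, so by \eqref{hull} we need only $y\geq\ell(x)$. Suppose first that the sequence is i.i.d. The case $x=0$ is trivial, so let $\frac1{N+1}\leq x\leq\frac1N$. If $N=1$, then $\ell(x)=(3x-1)/2$, and by \eqref{law} the claim just says that $\PP(K_3=3)\geq0$. If $N\geq 2$, then
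\begin{equation} \label{compare}
\frac x2\geq\frac1{2(N+1)}\geq\frac1{N(N+1)},
\end{equation}
and the claim follows from \eqref{ell} and Lemma \ref{key}. For a general exchangeable sequence, \eqref{mixture} and Jensen's inequality now give
\[
y=\E y_\mu\geq\E\,\ell(x_\mu)\geq\ell(\E x_\mu)=\ell(x). \qedhere
\]
\end{proof}

\section{Complements} \label{complements}

Pitman's bound can be read off from $y\geq\ell(x)\geq x^2$, which gives
\[
\PP(K_3=2)=3(x-y)\leq 3x(1-x)\leq\tfrac34.
\]
The estimate \eqref{chain} also recovers the cases of equality found in \cite[Section 3]{Zhu} for the edges $[\bv_N,\bv_{N+1}]$ with $N\geq2$.

\begin{proposition}
An i.i.d.\ sequence with $0<x\leq\frac12$ satisfies $y=\ell(x)$ if and only if $X_1$ is uniform on a finite set.
\end{proposition}

\begin{proof}
Uniform distributions give equality by the definition of $\ell$. Conversely, suppose that $y=\ell(x)$. If $1/x$ were not an integer, then $\psi(1/x)$ would be positive and the first inequality in \eqref{compare} would be strict, giving $y>\ell(x)$. So $1/x$ is an integer and $y=x^2$. The last equality in \eqref{chain} then forces $t_*=0$ and $t_i=1$ for every atom. Hence there is no continuous part, and every atom has mass $x$.
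\end{proof}

\noindent\textbf{Remark.} The constant $\frac12$ in Lemma \ref{key} cannot be increased. Fix $N$, and take $N$ atoms of mass $(1-\varepsilon)/N$ with $p_*=\varepsilon$. As $\varepsilon\downarrow0$,
\[
y-x^2=\frac{\varepsilon(1-\varepsilon)^3}{N^2},\qquad \frac1x=N+2N\varepsilon+O(\varepsilon^2),
\]
so $(y-x^2)/\big(x^3\psi(1/x)\big)\to\frac12$. The lemma does not give the exact minimum of $y$ for each fixed $x$. For finitely supported distributions that minimum is known by variational methods; see Berry and Sanders \cite[Theorem 1]{BS}. The weaker bound \eqref{keybound} suffices for Theorem \ref{main} because it is exact at the vertices $\bv_m$ and, by \eqref{compare}, lies on or above every edge $[\bv_N,\bv_{N+1}]$ with $N\geq2$.

\end{document}
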